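# The information cost of keeping a discretised normal family exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine binning embeds an exponential family in a finite simplex with little loss of Fisher information, but the image is usually curved. This paper asks whether the image can be made exactly exponential, in any parameterisation. For the normal location family with known covariance, this has a fixed cost. A measurable partition of the line whose image is a one-dimensional exponential family has only two bins, and keeps at most $2/\pi$ of the information. With randomisation, every such discrete image is binomial, and the supremum of the efficiency lies strictly between $2/\pi$ and $1$. With $d$ parameters, every discretisation lying in a $d$-dimensional exponential family loses, in some direction, a fraction of the information bounded below independently of $d$ and of the number of bins. With randomisation and dimension $d+1$, the loss can be made arbitrarily small on compact parameter sets. A compactly supported example shows a similar gap, and shows that the error in the skewness tensor need not be of third order in the bin width.

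## 1. Introduction

The computational information geometry of Anaya-Izquierdo, Critchley, Marriott and Vos [1] replaces a continuous model by its image in a finite simplex. Their Theorem 4.2 justifies this for full exponential families whose canonical statistic has compact range. Bins of diameter $\epsilon$ change the Fisher information by $O(\epsilon^2)$, and the change in the skewness tensor is stated to be $O(\epsilon^3)$.

As those authors note, the image need not be a full exponential family. This matters because some of their tools, such as the computation of boundary limits and the total positivity theorem, are designed for full families. The natural improvement of their theorem would choose the bins so that the image is exactly exponential while the loss still tends to zero.

This paper has four aims:

1. to identify all one-dimensional exponential families obtainable from a normal observation;
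2. to find how much information the discrete ones can keep;
3. to prove that the improvement fails for normal location families of every dimension, but becomes possible with randomisation and one further dimension;
4. to give limits to Theorem 4.2 of [1] under its own compactness hypothesis, which the normal family does not satisfy.

Information loss under grouping is a classical subject; see [3], and [2] for recent work. There, no constraint is placed on the shape of the image. Exponential families sharing a natural parameter can be compared through convolution [5, 12], and for the normal family Cramér's decomposition theorem then excludes discrete images. Here the natural parameter of the image may be any function of the original one, as in Efron's notion of zero curvature [6], and discrete images do occur. I know of no earlier classification of them or bound on their efficiency.

The proofs use ridge functions, the standard tool behind the theorems of Cramér and Marcinkiewicz [10]. Quantitative links between zero-free regions and normality appear in [7, 11]. The saddlepoint argument used to construct binomial images is adapted from work on positivity of high powers [4].

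### 1.1 Examples

**Example 1. Truncated exponential.** Let $X$ have density proportional to $e^{\theta x}$ on $[0,1]$, and use $k$ equal bins. The bin probabilities are proportional to $e^{\theta j/k}$, and the information lost is at most $1/(4k^2)$. So the improvement is possible for some families.

**Example 2. Counting signs.** Let $Z_1,\dots,Z_m$ be independent $N(\theta/\sqrt m,1)$ variables. The sufficient statistic $X=\sum Z_i/\sqrt m$ is $N(\theta,1)$. The number of positive $Z_i$ is binomial with success probability $\Phi(\theta/\sqrt m)$. Its information at $\theta=0$ is $2/\pi$ for every $m$.

**Example 3. Two atoms and an interval.** At $\theta=0$, let the canonical statistic $X$ have mass $1/3$ at $0$, mass $1/3$ at $3$, and mass $1/3$ spread uniformly on $[1,2]$. It can be realised as a continuous function on three disjoint closed intervals, so Theorem 4.2 of [1] applies.

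### 1.2 Discretisation and order

Let $X\in\mathbb R^d$ be the canonical statistic of the family
$$dP_\theta/dP_0=\exp\{\theta^TX-\psi(\theta)\},$$
with $\psi$ finite on $\mathbb R^d$. Expectations without a subscript are taken under $P_0$. The *normal family* is $X\sim N_d(\theta,\mathrm{Id})$.

A *statistic* $Y$ is a random vector that is a measurable function of $X$ and an independent uniform variable. It is a *discretisation* if it takes finitely many values. It is a *partition* if it is a function of $X$ alone and takes finitely or countably many values. Null sets of values are discarded.

By sufficiency, every finite binning of an underlying sample space is equivalent to a discretisation. For the normal family the converse holds once there are two observations, since their difference supplies the randomisation.

Put
$$M_y(z)=E(e^{z^TX}\mid Y=y),\qquad K_y(\theta)=\log M_y(\theta),\qquad t_y=E(X\mid Y=y).$$
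The log-likelihood ratio of $Y$ between $\theta$ and $0$ is $K_y(\theta)-\psi(\theta)$. The loss of Fisher information is
$$I_X(\theta)-I_Y(\theta)=E_\theta\,\mathrm{Cov}_\theta(X\mid Y).\tag{1.1}$$

**Definition 1.1.** The *order* of $Y$ is the least dimension of an affine space of functions containing $K_y$ for almost every $y$.

A discretisation has order at most $D$ exactly when its image lies in a $D$-dimensional exponential family, that is, a $+1$-affine subset of the simplex. By analyticity, it is enough that this hold for $\theta$ in an open set. The order does not depend on the base point. For the normal family, translating $X$ therefore reduces statements at any $\theta$ to statements at $0$.

For the normal family, call $Y$ *of normal type* if $K_y(\theta)=\theta^Tt_y+\theta^TV\theta/2$ for a fixed matrix $V$. Then $t_Y$ is sufficient for $Y$ and is normal with covariance $I_Y=\mathrm{Id}-V$. An informative statistic of normal type cannot be discrete.

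### 1.3 Structure of paper

Section 2 treats one parameter, Section 3 any number of parameters, and Section 4 the compact case. Section 5 lists what remains open. Appendix 1 contains two lemmas and Appendix 2 the proofs.

## 2. Exponential images of the normal family

Throughout this section $X\sim N(\theta,1)$.

### 2.1 Classification

Adding independent normal noise to $X$ gives an exponential family, and so does Example 2. No other kind of one-dimensional image occurs.

**Theorem 2.1.** *Let $Y$ be a statistic of order one. Then either $Y$ is of normal type, or $Y$ has a sufficient statistic with distribution $\mathrm{Bin}(m,p(\theta))$ for some $m\ge1$. In the second case $p$ is entire and, with $q=1-p$,*
$$|p(u+iv)|\le e^{v^2/(2m)}p(u),\qquad |q(u+iv)|\le e^{v^2/(2m)}q(u)\qquad(u,v\in\mathbb R).\tag{2.1}$$

In particular, no Poisson, geometric or discrete normal family can be obtained exactly, whatever non-constant link function is used.

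### 2.2 Partitions

Without randomisation, only the Bernoulli case survives.

**Corollary 2.1.** *A partition of order one has exactly two bins. Hence $I_Y(\theta)\le 2/\pi$ for every $\theta$. A single cut at $\theta$ attains this bound.*

The bins here may be arbitrary measurable sets, and countably many are allowed.

### 2.3 Randomised discretisations

Let $\mathcal R$ be the class of entire functions $P$ with $0<P<1$ on $\mathbb R$ that satisfy (2.1) with $m=1$. Define
$$e^*=\sup_{P\in\mathcal R}\frac{P'(0)^2}{P(0)\{1-P(0)\}}.$$

**Theorem 2.2.** *For each $\theta$, the supremum of $I_Y(\theta)$ over discretisations of order one is $e^*$. Moreover,*
$$2/\pi<e^*<1.$$

**Example 2 (continued).** Any rule that applies the same binary test to each $Z_i$ and counts successes has efficiency at most $2/\pi$. The proof of Theorem 2.2 does better by starting from a formal test whose "probabilities" leave $[0,1]$. For large $m$, the resulting conditional probabilities of the *count* given $X$ are all positive. They therefore define a valid statistic, which is exactly binomial and is more informative at $0$ than the sign count.

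## 3. Information loss in any dimension

### 3.1 A dimension-free gap

The main lower bound does not rely on a classification.

**Theorem 3.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $X\sim N_d(\theta,\mathrm{Id})$ and let $Y$ be a statistic of order at most $d$. If $I_Y(\theta)\succeq(1-\delta_0)\mathrm{Id}$ at some $\theta$, then $Y$ is of normal type.*

*Consequently, for every discretisation of order at most $d$ and every $\theta$, the smallest eigenvalue of $I_Y(\theta)$ is less than $1-\delta_0$.*

The proof doubles a zero-free radius. The multiplicity of any complex zero of $M_y$ is a non-negative, integer-valued, affine function of $t_y$. If $t_Y$ looks normal up to scale $r$, such a function must have mean at least a constant times $r^2$. Zeros of such high mean multiplicity cannot lie within distance $2r$ when the loss is small. So $t_Y$ looks normal up to scale $2r$, and the argument repeats.

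### 3.2 One further dimension

**Theorem 3.2.** *Suppose that $X$ has a Lebesgue density under $P_0$ that is continuous almost everywhere. For each compact $\Theta\subset\mathbb R^d$ and $\delta>0$, there is a discretisation of order at most $d+1$ with $\operatorname{tr}\{I_X(\theta)-I_Y(\theta)\}\le\delta$ on $\Theta$.*

The construction is rejection sampling, with one bin for the rejections. It shows that the order $d$ in Theorem 3.1 cannot be raised. Applied to the first $d-1$ coordinates, it also shows that a fixed loss cannot be forced in more than one direction.

## 4. The compact case

Write $T_X(\theta)$ and $T_Y(\theta)$ for the skewness tensors, that is, the third moments of the scores.

**Theorem 4.1.** *For the family of Example 3:*

*(a) Every discretisation of order at most one has $I_X(0)-I_Y(0)>1/100$.*

*(b) Fix $\theta$ with $\mu=E_\theta X<1/3$, and let $b>0$ be the minimum of the density of $X$ on $[1,2]$ under $P_\theta$. Every discretisation with $k$ values satisfies*
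$$T_X(\theta)-T_Y(\theta)\ \ge\ (1-3\mu)\{I_X(\theta)-I_Y(\theta)\}\ \ge\ \frac{(1-3\mu)b}{12k^2}.$$

**Example 3 (continued).** The condition on $\mu$ holds for all sufficiently negative $\theta$. Diameter $\epsilon$ is achieved with $\lceil1/\epsilon\rceil+2$ bins, and part (b) shows that no choice of that many bins gives skewness error $o(\epsilon^2)$.

The rate $O(\epsilon^3)$ in [1, Theorem 4.2(c)] therefore fails when $\epsilon$ is the bin diameter, as it is in the proof there. Read only as an existence statement, it can be recovered by using finer bins. The difference $T_X-T_Y$ contains the within-bin third moments, which are $O(\epsilon^3)$. It also contains $3\,\mathrm{Cov}_\theta\{E_\theta(X\mid Y),\mathrm{Var}_\theta(X\mid Y)\}$, which need not be.

## 5. Discussion and further work

For the normal family, a discrete proxy can be nearly lossless or exactly exponential of the original dimension, but not both. The bound $2/\pi$ for partitions of the line is sharp, as is the threshold $d+1$ for the order.

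The value of $e^*$ is not determined here, and the compactness argument gives no numerical value for $\delta_0$. The gap theorems concern exact membership of an exponential family and give no rates for approximate membership. I also do not know whether $2/\pi$ bounds the smallest eigenvalue for partitions of $\mathbb R^d$ of order $d$, or whether Theorem 3.2 holds for the normal family without randomisation.

## Appendix 1: On ridge functions

After discarding a null set, each $M_y$ is entire. For each unit vector $e\in\mathbb R^d$ it satisfies the ridge inequality
$$|M_y((u+iv)e)|\le M_y(ue).\tag{A.1}$$
If $Y$ has order $D$, choose $y_0,\dots,y_D$ with affinely independent $K_{y_i}$. Then, again off a null set,
$$K_y=\sum_i\lambda_i(y)K_{y_i},\qquad \sum_i\lambda_i(y)=1.$$

**Lemma A.1.** *Fix $e$, and let $n_y(z)\ge0$ be the multiplicity of $z$ as a zero of $z\mapsto M_y(ze)$. Then*
$$\log|M_y(ze)|=\sum_i\lambda_i(y)\log|M_{y_i}(ze)|,\qquad n_y(z)=\sum_i\lambda_i(y)n_{y_i}(z),$$
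*the first identity holding away from the zeros. For the normal family, no $z$ is a zero for every $y$.*

*Proof.* The two sides of the first identity agree near $0$ and are harmonic off a locally finite set, whose complement is connected. Comparing their logarithmic singularities gives the second. The last assertion follows from $E\,M_Y(ze)=e^{z^2/2}\ne0$. ∎

Normalise Riesz measures so that $\log|z|$ has a unit atom at $0$, and fix $\varepsilon=1/480$.

**Lemma A.2.** *There is $\delta_0\in(0,\varepsilon]$ with the following property. Let $U$ be subharmonic on $\mathbb C$, with*
$$U(0)=0,\qquad U(\bar z)=U(z),\qquad U(u+iv)\le U(u)\le u^2/2.$$
*Suppose its Riesz measure consists of atoms of mass at least $1/101$, none in $|z|<1$, and that $\partial_u^2U(0)\le\delta_0$. Then on $|z|<2$ we have $U=\operatorname{Re}F$, where $F$ is holomorphic, $F(0)=0$ and $|F|\le\varepsilon$.*

*Proof.* Otherwise there are counterexamples $U_n$ with $\partial_u^2U_n(0)\le1/n$. These derivatives are non-negative, by harmonicity and the ridge inequality. Also $\partial_uU_n(0)=0$.

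A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [9, Theorem 4.1.9]. Since $U_n(0)=0$, we may assume $U_n\to U$ in $L^1_{\rm loc}$. The Riesz measures then converge weakly. Each compact set contains a bounded number of their atoms, so $U$ is harmonic off a locally finite set.

On the unit disc the convergence is locally uniform, with all derivatives. Hence $U=\operatorname{Re}\sum_{j\ge3}c_jz^j$ there, with real $c_j$, and $U(u+iv)\le U(u)$.

We now use Marcinkiewicz's argument. If $c_j$ is the first non-zero coefficient, letting $z\to0$ along rays gives
$$c_j(\cos j\alpha-\cos^j\alpha)\le0\quad\text{for all }\alpha.$$
For $j\ge3$ the bracket is negative at $\alpha=\pi/j$ and positive at $\alpha=2\pi/j$. So all $c_j$ vanish.

By unique continuation, $U=0$ almost everywhere. For large $n$, the Riesz mass of $U_n$ in $|z|\le3$ is thus below $1/101$, and hence is zero. Then $U_n\to0$ locally uniformly on $|z|<3$. The corresponding $F_n$ tend to $0$ uniformly on $|z|\le2$, a contradiction. ∎

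Two classical results are also used [8]. By Hadamard's theorem, a zero-free entire function bounded by $Ce^{C|z|^2}$ is the exponential of a polynomial of degree at most two, and an entire function of growth order zero with finitely many zeros is a polynomial. By Picard's theorem, a non-constant entire function omits at most one value.

## Appendix 2: Proofs

### Proof of Theorem 2.1

*Case 1: no $M_y$ has a zero.* Almost surely $E(e^{X^2/4}\mid Y)<\infty$, so $|M_y(z)|\le C_ye^{|z|^2}$. Hence $K_y(z)=t_yz+V_yz^2/2$, and the points $(t_y,V_y)$ lie on a line.

If $t_Y$ is constant, it is $0$. Then $EV_Y=1$ and $Ee^{V_Yz^2/2}=e^{z^2/2}$, so $V_Y=1$ by strict convexity. This gives order zero, a contradiction.

Thus $V_y=\delta+bt_y$, where $1-\delta=\mathrm{Var}\,t_Y>0$, and
$$e^{(1-\delta)z^2/2}=E\exp\{t_Y(z+bz^2/2)\}.$$
If $b\ne0$, this fails at $z=-2/b$. So $b=0$ and $Y$ is of normal type.

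*Case 2: some $M_y$ vanishes at $z_0$.* By Lemma A.1, $n_y(z_0)$ is a non-constant affine coordinate on the line containing the $K_y$. It is therefore sufficient for $Y$. Rescale it to a statistic $J$ whose support $S\subset\{0,1,2,\dots\}$ contains $0$ and has greatest common divisor one.

The functions $\pi_j(\theta)=P_\theta(J=j)$ are entire. By (A.1),
$$|\pi_j(u+iv)|\le e^{v^2/2}\pi_j(u),\qquad \sum_{j\in S}\pi_j\equiv1.\tag{A.2}$$
On $\mathbb R$ we have $\pi_j=c_j\pi_0w^j$, with $c_j>0$, $c_0=1$, and $w$ positive and non-constant. By the divisor condition, $w$ is a finite product of integer powers of the ratios $\pi_j/(c_j\pi_0)$. So $w$ is meromorphic on $\mathbb C$. Put $Z(s)=\sum_{j\in S}c_js^j$.

*The set $S$ is finite.* Suppose not. Then $w$ has no poles, since every $\pi_0w^j$ is entire. Next, $\pi_0$ has no zeros, since these would be common to all $\pi_j$. Thus $1/\pi_0$ is the exponential of a polynomial of degree at most two.

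By (A.2), $Z$ converges on the unbounded range of $w$. So $Z$ is entire, and $Z(w)=1/\pi_0$. The function $w$ omits the zeros of $Z$, so $Z$ vanishes at no more than one point.

Taking $j$th roots in (A.2) and letting $j\to\infty$ gives $|w(u+iv)|\le w(u)$. Hence $\log w$ is convex on $\mathbb R$, and grows at least linearly in one direction. It follows that $Z(s)\le\exp(C\log^2s)$ for large $s>0$. As its coefficients are non-negative, $Z$ has growth order zero. It is therefore a polynomial, a contradiction.

*The polynomial $Z$ has only one distinct root.* Let $m$ be its degree. Since $\pi_0Z(w)=1$, the function $w$ omits all roots of $Z$. Suppose $a\ne b$ are roots. Then
$$h=\frac{w-a}{w-b}=1+(b-a)\,\pi_0\,\frac{Z(w)}{w-b}$$
is entire and zero-free. For $0\le j\le m$ we have $|\pi_0w^j|\le|\pi_0|+|\pi_m|/c_m$. So $|h(z)|\le Ce^{|z|^2/2}$, and $h=e^g$ for a polynomial $g$.

Neither root lies in $[0,\infty)$, so $(s-a)/(s-b)$ has a bounded continuous logarithm on $[0,\infty]$. Thus $g$ is bounded on $\mathbb R$ and is constant. This makes $w$ constant, a contradiction.

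Consequently $Z(s)=(1+cs)^m$ with $c>0$. The function $p=cw/(1+cw)$ is entire, and $\pi_j=\binom mjp^jq^{m-j}$. Taking $j=m$ and $j=0$ in (A.2) gives (2.1). ∎

### Proof of Corollary 2.1

A partition of order one is not of normal type, so it has a binomial sufficient statistic $J=J(X)$. Distinct bins have distinct conditional laws, and hence distinct values of $J$. It remains to show that $m=1$.

Let $\phi$ be the standard normal density. Continuing $E_\theta J=mp(\theta)$ analytically and using (2.1),
$$\Big|\int J(x)\phi(x)e^{ivx}\,dx\Big|=m|p(iv)|e^{-v^2/2}\le m\,e^{-(1-1/m)v^2/2}.$$
If $m\ge2$, this Fourier transform is integrable. Then $J$ agrees almost everywhere with a continuous function. That function is integer-valued and so constant, a contradiction.

For two bins, $I_Y(0)=(\int_Bx\phi)^2/\{P_0(B)(1-P_0(B))\}$. For given $P_0(B)$, a half-line maximises this, with value $\phi(c)^2/\{\Phi(c)(1-\Phi(c))\}$. Comparing a square with its circumscribed disc under the standard bivariate normal law gives the classical bound $(2\Phi(c)-1)^2\le1-e^{-c^2}$. Hence the value is at most $2/\pi$, with equality at $c=0$. ∎

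### Proof of Theorem 2.2

*The supremum is at most $e^*$.* With $p$ as in Theorem 2.1, $P(z)=p(\sqrt m\,z)$ belongs to $\mathcal R$, and $I_Y(0)=mp'(0)^2/\{p(0)q(0)\}\le e^*$.

*The supremum is at least $e^*$.* Take a non-constant $P\in\mathcal R$ and $\beta\in(0,1)$. Put
$$p(z)=\frac{1-\beta}{2}+\beta P(\beta z),\qquad q=1-p.$$
Then $|p(u+iv)|\le e^{\beta^2v^2/2}p(u)$ and $p(u)\ge(1-\beta)/2$, and likewise for $q$. By Cauchy's estimates, $\log p$ and $\log q$ have bounded derivatives of orders one to three in a strip around $\mathbb R$. For $\lambda\in[0,1]$, the function
$$H_\lambda(z)=z^2/2+\lambda\log p(z)+(1-\lambda)\log q(z)$$
therefore satisfies $1-\beta^2\le H_\lambda''\le C$ on $\mathbb R$.

For $0\le j\le m$, let $F_j(z)=p(z)^jq(z)^{m-j}e^{mz^2/2}$. Then
$$|F_j(u+iv)|\le F_j(u)e^{-m(1-\beta^2)v^2/2}.\tag{A.3}$$
By Cauchy's theorem, the real function
$$f_j(s)=\frac1{2\pi}\int F_j(u+iv)e^{-(u+iv)s}\,dv$$
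does not depend on $u$. It therefore decays faster than any exponential, and Fourier inversion gives $\int e^{us}f_j(s)\,ds=F_j(u)$.

Given $s$, choose $u$ with $mH_{j/m}'(u)=s$. Then $f_j(s)$ is a positive multiple of
$$\int\frac{F_j(u+iv/\sqrt m)}{F_j(u)}\,e^{-ivs/\sqrt m}\,dv.$$
By (A.3), the integrand is dominated by $e^{-(1-\beta^2)v^2/2}$. For bounded $v$ it equals $\exp\{-H''_{j/m}(u)v^2/2+O(m^{-1/2})\}$, uniformly in $j$ and $u$. So for large $m$, all the $f_j$ are positive everywhere.

Since $\sum_j\binom mjF_j(z)=e^{mz^2/2}$, the sum $g=\sum_j\binom mjf_j$ is the $N(0,m)$ density. Define
$$\Pr(Y=j\mid X=x)=\binom mj\frac{f_j(\sqrt m\,x)}{g(\sqrt m\,x)}.$$
Then $P_\theta(Y=j)=\binom mj e^{-\theta^2/2}F_j(\theta/\sqrt m)$, so $Y\sim\mathrm{Bin}(m,p(\theta/\sqrt m))$. Its information at $0$ is $p'(0)^2/\{p(0)q(0)\}$. Now let $\beta\to1$.

*Proof that $e^*>2/\pi$.* Let $G(x)=1-\cos(vx+\alpha)$ and $G^*=\sup_{[-4,4]}G$. There is $c\in(0,1)$ such that $\int_BG\ge cG^*$ for all $v,\alpha$ and all unit intervals $B\subset[-4,4]$. For $|v|\ge4$, this holds because the integral is at least $1/2$. For $|v|\le4$, write $G=f^2$ with $f''=-v^2f/4$. The claim then follows by compactness over $v$, $B$ and normalised initial values of $f$.

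Put $e^{u_0}=4/c$ and $C=e^{4u_0}/c$. For every real $u$,
$$\int_{-2}^{-1}e^{ux}G\le\frac14\int_{-4}^{-3}e^{ux}G+C\int_1^2e^{ux}G.\tag{A.4}$$
Indeed, for $u\le-u_0$ the left side is at most $G^*e^{-2u}$, while the first term on the right is at least $cG^*e^{-3u}/4$. For $u\ge-u_0$ the left side is at most $G^*e^{2u_0}$, while the last integral is at least $cG^*e^{-2u_0}$.

Define
$$h=\tfrac14 1_{[-4,-3]}-1_{[-2,-1]},\qquad a(x)=\phi(x)1_{x>0}+\tau\{h(x)-h(-x)\}.$$
For small $\tau>0$ we have $a\ge\tau(h+C1_{[1,2]})$ pointwise. By (A.4), $\int e^{ux}G\,a\ge0$ for all $u,v,\alpha$. Optimising over $\alpha$ gives
$$\Big|\int e^{(u+iv)x}a(x)\,dx\Big|\le\int e^{ux}a(x)\,dx.$$
So $P(z)=e^{-z^2/2}\int e^{zx}a(x)\,dx$ satisfies $|P(u+iv)|\le e^{v^2/2}P(u)$. A real zero would force $P\equiv0$, so $P>0$ on $\mathbb R$.

Since $a(x)+a(-x)=\phi(x)$ almost everywhere, $1-P(z)=P(-z)$. Thus $P\in\mathcal R$, with $P(0)=1/2$ and $P'(0)=\phi(0)+5\tau/4$. Hence $e^*\ge4P'(0)^2>2/\pi$.

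Finally, $e^*\le1-\delta_0$ by Theorem 3.1, whose proof does not use this theorem. ∎

### Proof of Theorem 3.1

Take $\delta_0$ from Lemma A.2, assume the hypothesis holds at $\theta=0$, and write $t=t_Y$. The vector $t$ has mean zero and non-singular covariance $I_Y(0)$. So $K\mapsto\nabla K(0)$ maps the affine hull of the $K_y$ bijectively onto $\mathbb R^d$. Therefore
$$K_y(\theta)=\theta^Tt_y+\chi(\theta)+\xi(\theta)^Tt_y,\tag{A.5}$$
where $\chi=EK_Y$ and $\xi:\mathbb R^d\to\mathbb R^d$ are real analytic and vanish at $0$ with their first derivatives.

Jensen's inequality gives $K_y(\theta)\ge\theta^Tt_y$ and $0\le\chi(\theta)\le|\theta|^2/2$. By (1.1), $\nabla^2\chi(0)\preceq\delta_0\mathrm{Id}$. The entire function $L(\zeta)=Ee^{\zeta^Tt}$ satisfies $L(\zeta)\le e^{|\zeta|^2/2}$ for real $\zeta$, again by Jensen's inequality. Exponentiating (A.5) and averaging,
$$L(\theta+\xi(\theta))=\exp\{\theta^T\theta/2-\chi(\theta)\}.\tag{A.6}$$

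Let $R=\min_{|e|=1}\operatorname{ess\,sup}e^Tt$. The minimum is attained by lower semicontinuity, and $R\in(0,\infty]$. By its definition,
$$\alpha+b^Tt\ge0\ \text{ a.s.}\quad\Longrightarrow\quad|b|\le\alpha/R.\tag{A.7}$$

Call $(e,z)$ a *zero* if $e$ is a real unit vector and $M_y(ze)=0$ for some $y$. By Lemma A.1, the multiplicities at a zero have the form
$$n_y=\Lambda+a^Tt_y\in\{0,1,2,\dots\},\qquad a\ne0.\tag{A.8}$$

Call $r>0$ *good* if there is no zero with $|z|<r$ and, for every $e$, the continuation of $\chi(ze)$ to that disc satisfies $|\chi(ze)|\le\varepsilon r^2$. Schwarz's lemma then gives $|\chi(ze)|\le\varepsilon|z|^2$. All small $r$ are good, since $\delta_0\le\varepsilon$. We show that $2r$ is good whenever $r$ is.

*Step 1: $R\ge r/4$.* Otherwise take $e$ attaining $R$, and put $\theta=4Re$. Then $\chi(\theta)\le16\varepsilon R^2$. Since $\chi(\theta)+\xi(\theta)^Tt\ge0$, (A.7) gives $|\xi(\theta)|\le16\varepsilon R$. Hence
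$$e^{8R^2}=E\,M_Y(\theta)\le\exp\{4R^2+16\varepsilon R^2+128\varepsilon^2R^2\},$$
which is false.

*Step 2: bounds on a complex ball.* Let $z=u+iv$ with $|z|<r$. Both $K_y(ue)-ue^Tt_y$ and $K_y(ue)-\operatorname{Re}K_y(ze)$ are non-negative affine functions of $t_y$. Their means are at most $\varepsilon r^2$ and $2\varepsilon r^2$. By (A.7) and Step 1,
$$|\xi(ue)|\le4\varepsilon r,\qquad|\xi(ue)-\operatorname{Re}\xi(ze)|\le8\varepsilon r.$$
So $|\operatorname{Re}\xi(ze)|\le12\varepsilon r$. Taking Fourier coefficients on circles, the homogeneous Taylor terms of degree $n\ge2$ satisfy
$$|\chi_n(e)|\le\varepsilon r^{2-n},\qquad|\xi_n(e)|\le24\varepsilon r^{1-n}.$$

A standard complexification now applies. For a homogeneous polynomial map $Q$ of degree $n$, the coefficient of $e^{-in\alpha}$ in $Q(x\cos\alpha+x'\sin\alpha)$ is $2^{-n}Q(x+ix')$. Hence $|Q(\theta)|\le(2|\theta|)^n\sup_e|Q(e)|$ for $\theta\in\mathbb C^d$, in the Hermitian norm.

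Both series therefore converge for $|\theta|<r/2$, and (A.6) holds there. Summing them gives
$$|\chi(\theta)|\le|\theta|^2/60,\qquad|\xi(\theta)|\le|\theta|/10\qquad(\theta\in\mathbb C^d,\ |\theta|\le r/4).\tag{A.9}$$

*Step 3: every zero has $\Lambda\ge r^2/101$.* By (A.8), $|L(\zeta+2\pi ia)|=|L(\zeta)|$ for all $\zeta$. Suppose that $\sigma=2\pi|a|\le r/4$. Put $\theta_1=2\pi ia$ and $\zeta=\xi(\theta_1)$, so that $|\zeta|\le\sigma/10$.

By (A.9), the map $\theta\mapsto\zeta-\xi(\theta)$ sends the closed complex ball of radius $\sigma/9$ into itself. Brouwer's theorem gives a point $\theta_2$ in that ball with $\theta_2+\xi(\theta_2)=\zeta$. Thus
$$|L(\theta_1+\xi(\theta_1))|=|L(\theta_2+\xi(\theta_2))|.$$
By (A.6) and (A.9), the logarithm of the left side is at most $-29\sigma^2/60$. That of the right side is at least $-\sigma^2/81$. This is impossible, as $\sigma>0$.

Hence $|a|>r/(8\pi)$. By (A.7), $\Lambda\ge R|a|>r^2/(32\pi)>r^2/101$.

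*Step 4: doubling.* Fix $e$ and put $U(z)=r^{-2}E\log|M_Y(rze)|$. By Lemma A.1, $U$ is harmonic apart from logarithmic singularities at the rescaled zeros. These have masses $\Lambda/r^2\ge1/101$, so $U$ is subharmonic. The other hypotheses of Lemma A.2 follow from (A.1), the bounds on $\chi$, and the goodness of $r$. That lemma shows that there is no zero with $|z|<2r$, and that $|\chi(ze)|\le\varepsilon r^2$ there. So $2r$ is good.

Thus arbitrarily large $r$ are good. Step 1 gives $R=\infty$, and then (A.7) gives $\xi\equiv0$. Each $\chi(ze)$ is entire and bounded by $\varepsilon|z|^2$, so $\chi$ is a quadratic form. By (A.5), $Y$ is of normal type. ∎

### Proof of Theorem 3.2

Let $f$ be the density. Take the lattice cubes $Q_j=x_j+[0,h)^d$, with $x_j\in h\mathbb Z^d$, that lie in the ball of radius $1/h$. Put $c_j=\inf_{Q_j}f$. When $X\in Q_j$, report $Y=j$ with probability $c_j/f(X)$. In all other cases report $Y=*$.

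Under $P_0$, given $Y=j$, the vector $X$ is uniform on $Q_j$. So $K_j(\theta)-\theta^Tx_j$ does not depend on $j$. The $K_j$ lie in a $d$-dimensional affine space, and $K_*$ adds at most one dimension.

By (1.1), the trace of the loss is at most
$$dh^2+\int|x|^2e^{\theta^Tx-\psi(\theta)}\Big\{f(x)-\sum_jc_j1_{Q_j}(x)\Big\}\,dx.$$
As $h\to0$, the bracket tends to zero almost everywhere. For $\theta\in\Theta$ the exponential factor is at most $e^{C(1+|x|)}$, and $|x|^2e^{C|x|}f$ is integrable. Dominated convergence gives the result, uniformly on $\Theta$. ∎

### Proof of Theorem 4.1

(a) Suppose that $E(X-t_Y)^2\le1/100$. Then $P_0(|X-t_Y|\ge1/2)\le1/25$. Hence
$$P_0(t_Y\le1/2)\ge22/75,\qquad P_0(t_Y\le1/2,\ X\ne0)\le3/75.$$
So some $y_0$ has $t_{y_0}\le1/2$ and $P_0(X=0\mid y_0)\ge6/7$. Likewise, some $y_1$ has $t_{y_1}\ge5/2$ and $P_0(X=3\mid y_1)\ge6/7$.

Every $K_y$ equals $\lambda K_{y_0}+(1-\lambda)K_{y_1}$ for some $\lambda$. Comparing means gives $\lambda\in[-1/4,5/4]$.

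Let $A_y=P_0(X\in\{0,3\}\mid y)$. By the Riemann–Lebesgue lemma, $M_y(2\pi ij/3)\to A_y$ as the integer $j$ tends to infinity. Lemma A.1 gives
$$A_y=A_{y_0}^{\lambda}A_{y_1}^{1-\lambda}\ge(6/7)^{5/4}>2/3$$
for every $y$. This contradicts $EA_Y=2/3$.

(b) Let $m_j=E_\theta(X^j\mid Y)$. The score of $Y$ is $m_1-\mu$, so
$$T_X-T_Y=E_\theta(m_3-m_1^3)-3\mu\,E_\theta(m_2-m_1^2).$$
Since $X\in\{0\}\cup[1,\infty)$, we have $m_2\ge m_1$. The Cauchy–Schwarz inequality gives $m_1m_3\ge m_2^2$. When $m_1>0$, it follows that
$$m_3-m_1^3\ge(m_2-m_1^2)\,\frac{m_2+m_1^2}{m_1}\ge m_2-m_1^2.$$
When $m_1=0$, the outer expressions both vanish. With (1.1), this proves the first inequality.

The variable $m_1$ takes at most $k$ values, and the points within distance $s$ of them have total length at most $2ks$. Therefore
$$E_\theta(X-m_1)^2\ge b\int_0^{1/(2k)}2s(1-2ks)\,ds=\frac b{12k^2}.\qquad∎$$
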